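# On the existence of minimal pairs of oracles for language identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

An oracle can enable a machine to identify, from positive data, classes of r.e. languages that no unaided machine identifies. We ask whether two oracles can both help without there being any class with which both help. The answer depends on the criterion of success. No such *minimal pair* exists for explanatory or vacillatory identification. For these criteria, a single class separates one countable family of oracles from another whenever each member of the first can be separated from each member of the second. No minimal pair exists for behaviorally correct identification with $a$ anomalies either, if $1\le a<\infty$. For behaviorally correct identification without anomalies, however, minimal pairs exist, and both members of such a pair must be low.

**Keywords:** Inductive inference, positive data, oracles, minimal pairs, recursion theory

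## 1 Introduction

In Gold's model [9], a learner is shown the members of a language one at a time and keeps proposing grammars for it. The learner succeeds if its proposals are eventually right. One may require it to settle on one grammar, allow it to move among finitely many, or allow it to change grammars forever. These choices give explanatory, vacillatory and behaviorally correct identification.

A learner with an oracle may identify more. For recursive functions, some oracles suffice to identify everything [1], and the oracles that add nothing have been characterized [8, 16]. For languages, Jain and Sharma [11] proved under all three criteria that every oracle is surpassed by another. Kummer and Stephan [13] studied the resulting ordering of oracles further.

The class with which Jain and Sharma exhibit the power of an oracle is built from that oracle: it records which columns of the oracle are finite. This suggests that unrelated oracles might be useful for unrelated classes. We therefore ask whether there are two useful oracles such that every class identifiable with each of them is identifiable with no oracle. We call two such oracles a *minimal pair*. This is more than a question about the ordering, since two oracles may share a class without having a useful oracle below both. To our knowledge the question has not been considered in learning theory. The closest result we know is Igusa's theorem [10] that generic computability has no minimal pairs.

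The three criteria behave alike with respect to maximal degrees, but here they differ.

* Explanatory and vacillatory identification have no minimal pairs, whatever the number of anomalies. Theorem 1 determines exactly when one class can be identified with all of $A_1,A_2,\ldots$ and with none of $C_1,C_2,\ldots$. In particular, every upward closed set of r.e. degrees is the set of r.e. degrees that identify some fixed class.
* Behaviorally correct identification with $a$ anomalies has no minimal pairs for $1\le a<\infty$ (Theorem 2).
* Behaviorally correct identification without anomalies has minimal pairs (Theorem 4), and their members are low (Theorem 3).

For behaviorally correct identification with an unbounded finite number of anomalies we obtain only a partial answer (Proposition 2).

Sections 2 and 3 fix the notation and the criteria. The proofs are in Section 4.

## 2 Notation

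For background in recursion theory see [17]. $N=\{0,1,2,\ldots\}$, and finite objects are identified with their codes in $N$. $\varphi_i$ is the $i$-th partial recursive function, $W_i$ is its domain, and $W_{i,s}$ is the part of $W_i$ enumerated in $s$ steps. $W_i^A$ is the $i$-th set r.e. in $A$. $K$ is the halting set and $A'$ is the jump of $A$. A set $A$ is *low* if $A'\le_T K$. We write $A=^aB$ if $A$ and $B$ differ in at most $a$ places, and $A=^*B$ if they differ in finitely many.

The letters $\alpha,\beta,\gamma$ denote binary strings, and barred letters denote tuples. We write $\alpha\preceq\beta$ and $\alpha\prec A$ for "is an initial segment of". Two strings are *compatible* if one extends the other. $A{\upharpoonright}r$ is the initial segment of $A$ of length $r$. A family written $A_1,A_2,\ldots$ may be finite or countably infinite.

## 3 Preliminaries

A *text* for $L$ is an infinite sequence over $N\cup\{\#\}$ in which the numbers that occur are exactly the members of $L$. The letters $\sigma,\tau,\rho$ denote finite sequences over $N\cup\{\#\}$. We write $\sigma\subseteq\tau$ if $\tau$ extends $\sigma$, and $\mathrm{content}(\sigma)$ for the set of numbers occurring in $\sigma$. We say that $\sigma$ is *in* $L$ if $\mathrm{content}(\sigma)\subseteq L$.

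A machine $\mathbf M$ with oracle $A$ maps each $\sigma$ to an index $\mathbf M^A(\sigma)$. Machines are total for every oracle. We describe a machine only on the texts it is meant to identify, since the usual delaying makes it total. An index $i$ is *$a$-correct* for $L$ if $W_i=^aL$. Below, $a\in N\cup\{*\}$ and $b\in\{1,2,\ldots\}\cup\{*\}$, and "at most $*$" means finitely many.

### 3.1 Explanatory and Vacillatory Language Identification

**Definition 1** [4, 9, 11] $\mathbf M^A$ $\mathbf{TxtFex}^a_b$-*identifies* $L$ if, for every text for $L$, there is a set of at most $b$ indices, all $a$-correct for $L$, that contains almost all outputs of $\mathbf M^A$ on that text. $\mathbf{TxtEx}^a$ is $\mathbf{TxtFex}^a_1$.

### 3.2 Behaviorally Correct Language Identification

**Definition 2** [5, 11] $\mathbf M^A$ $\mathbf{TxtBc}^a$-*identifies* $L$ if, on every text for $L$, almost all its outputs are $a$-correct for $L$.

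We omit the superscript $a=0$.

### 3.3 Minimal Pairs

For a criterion $\mathbf I$, let $\mathbf O^A\mathbf I$ consist of the classes $\mathcal L$ of r.e. languages such that a single $\mathbf M^A$ $\mathbf I$-identifies every member of $\mathcal L$. We write $\mathbf I$ for $\mathbf O^\emptyset\mathbf I$.

**Definition 3** $A$ is $\mathbf I$-*trivial* if $\mathbf O^A\mathbf I=\mathbf I$. Sets $A$ and $B$ form a *minimal pair for* $\mathbf I$ if neither is $\mathbf I$-trivial and $\mathbf O^A\mathbf I\cap\mathbf O^B\mathbf I=\mathbf I$.

## 4 Results

We begin with three lemmas that are used throughout. The first is the locking sequence lemma [2]. The form below follows from Lemmas 1–3 of [11], applied to the machine $\tau\mapsto\mathbf M(\sigma\tau)$.

**Lemma 1** *Suppose $\mathbf M^A$ $\mathbf{TxtBc}^a$-identifies $L$ and $\sigma$ is in $L$. Then there is $\sigma'\supseteq\sigma$ in $L$ such that $\mathbf M^A(\tau)$ is $a$-correct for all $\tau\supseteq\sigma'$ in $L$. If $\mathbf M^A$ $\mathbf{TxtFex}^a_b$-identifies $L$, then $\sigma'$ can be chosen so that these outputs take at most $b$ values.*

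Given sets $X_1,\ldots,X_n$, call a tuple $(\beta_1,\ldots,\beta_n)$ *true* if $\beta_j\prec X_j$ for every $j$, and *false* if $\beta_j\prec X_j$ for no $j$. The empty tuple is both true and false. For $n=2$, the next lemma is a form of the known fact that total enumeration degrees do not form nontrivial Kalimullin pairs [12].

**Lemma 2** *If no $X_j$ is recursive in $C$, then every $C$-r.e. set $S$ of tuples omits a true tuple or contains a false one.*

PROOF. We use induction on $n$, the case $n=0$ being immediate. Suppose $S$ contains all true tuples. Let $S_0$ be the $C$-r.e. set of $(n-1)$-tuples $\bar\gamma$ whose section $\{\beta\mid(\bar\gamma,\beta)\in S\}$ contains two incompatible strings.

The section of a true $\bar\gamma$ contains all initial segments of $X_n$. Since $X_n\not\le_TC$, it contains incompatible strings. Thus $S_0$ contains all true tuples, and hence a false tuple $\bar\gamma$. One of the two incompatible strings in the section of $\bar\gamma$ is not an initial segment of $X_n$. ∎

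**Lemma 3** *Let $\mathbf I,\mathbf J$ be criteria and $\mathbf P_1,\mathbf P_2,\ldots$ machines. Suppose that for all $k$, $l$ and $\mathbf M$ there is a nonempty r.e. language of tuples with first component $k$ that is $\mathbf I$-identified by $\mathbf P_j^{A_j}$ for all $j\le k$, but not $\mathbf J$-identified by $\mathbf M^{C_l}$. Then some class belongs to every $\mathbf O^{A_j}\mathbf I$ and to no $\mathbf O^{C_l}\mathbf J$.*

PROOF. Give each pair $(\mathbf M,l)$ its own $k$, and collect the corresponding languages. To identify this class with $A_j$, read $k$ from the first datum. Run $\mathbf P_j$ if $k\ge j$, and consult a finite table otherwise. ∎

When we apply Lemma 3, all elements of a language have the form $\langle k,h,z\rangle$ for one finite *header* $h$, which machines can read from any datum. We display only $z$.

### 4.1 $\mathbf O^A\mathbf{TxtEx}^a$- and $\mathbf O^A\mathbf{TxtFex}^a_b$-identification

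Call $i$ *$A$-safe* if $W_i^A\cap K=\emptyset$. This is decidable from $A'$. Say that $C$ *covers* $A$ if some partial $C'$-recursive function maps every $A$-safe $i$ to a $C$-safe $i'$ with $W_i^A\subseteq W_{i'}^C$.

The next lemma shows that an advantage of $A$ over $C$ has only two possible sources. The use of the jump to recognize locking sequences is a standard device (cf. [13, 18]).

**Lemma 4** *If $A'\le_TC'$ and $C$ covers $A$, then $\mathbf O^A\mathbf{TxtFex}^a_b\subseteq\mathbf O^C\mathbf{TxtFex}^a_b$.*

PROOF. Fix $\mathbf M$. Let $D$ range over nonempty sets of at most $b$ indices. Call $(\sigma,D,e)$ *valid* if $\sigma$ is in $W_e$ and no member of
$$R=\{\tau\supseteq\sigma\mid\mathbf M^A(\tau)\notin D\}$$
is in $W_e$. Validity is decidable from $A'$, hence from $C'$.

The set of sequences in $W_e$ is many-one reducible to $K$, uniformly in $e$. For a valid triple, take the image of $R$ under this reduction, cover it, and take the preimage. In this way $C'$ computes an index of a $C$-r.e. set $\hat R\supseteq R$, no member of which is in $W_e$.

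Suppose $\mathbf M^A$ $\mathbf{TxtFex}^a_b$-identifies $L$. A valid triple *fits* if $\sigma$ is in $L$ and no member of $\hat R$ is in $L$. Call $D$ *good* if it occurs in a fitting triple. Every valid triple with $W_e=L$ fits, so a good set exists by Lemma 1. Moreover:

(†) A good $D$ contains an $a$-correct index, and $D-\{i\}$ is good whenever $i$ is not $a$-correct.

Indeed, if $(\sigma,D,e)$ fits, then all outputs on extensions of $\sigma$ in $L$ belong to $D$. Extend $\sigma$ to $\sigma'$ by Lemma 1. Then $(\sigma',D-\{i\},e')$ is valid for any index $e'$ of $L$.

Given a text $T$ for $L$, the statement "$D$ is good" is $\Sigma_2$ in $C$ and $T$, uniformly. Write it as $(\exists u)(\forall v)Q(D,u,v)$. Let $w_s(D)$ be the least $u<s$ not refuted in $s$ steps using the first $s$ terms of $T$, or $s$ if there is none. Then $w_s(D)$ converges if $D$ is good, and tends to infinity otherwise.

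At time $s$, the new machine takes the $D$ minimizing $\mathrm{code}(D)+w_s(D)$. While $D$ has more than one element, it deletes the $i\in D$ minimizing $w_s(D-\{i\})$. Ties go to the least code. It outputs the remaining index.

The initial $D$ converges to a good set. By (†), if the current set converges to a good set containing an incorrect index, then the next set also converges to a good set. So for all large $s$, the process passes through one fixed good set all of whose members are $a$-correct. Almost all outputs lie in that set. ∎

**Theorem 1** *Let $\mathbf I=\mathbf{TxtFex}^a_b$. Suppose $\mathbf O^{A_j}\mathbf I\not\subseteq\mathbf O^{C_l}\mathbf I$ for all members $A_j$ of $A_1,A_2,\ldots$ and $C_l$ of $C_1,C_2,\ldots$. Then there is a class*
$$\mathcal L\in\bigcap_j\mathbf O^{A_j}\mathbf{TxtEx}\;-\;\bigcup_l\mathbf O^{C_l}\mathbf{TxtFex}^*_* .$$

The hypothesis is clearly necessary as well.

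PROOF. We apply Lemma 3. Fix $k$, $\mathbf M$ and $C=C_l$, and let $U=\{j\le k\mid A_j'\le_TC'\}$. By Lemma 4, $C$ covers no $A_j$ with $j\in U$.

Call $\bar\imath=(i_j)_{j\in U}$ *safe* if each $i_j$ is $A_j$-safe, and put $X(\bar\imath)=\prod_{j\in U}W^{A_j}_{i_j}$. Safety and membership in $X(\bar\imath)$ are decidable from $C'$. Tuples $\bar\beta$ are indexed by the $j\le k$ outside $U$, and are true or false with respect to the jumps $A_j'$.

A header is a triple $h=(U,\bar\imath,\bar\beta)$ with $\bar\imath$ safe. For $m\le\infty$ and $\bar x\in N^U$, let
$$L_h=\{\langle0,x,y\rangle\mid x,y\in N\}\cup\{\langle j,x,y\rangle\mid j\in U,\ x\in K,\ y\in N\},$$
$$L_{h,m,\bar x}=\{\langle0,x,y\rangle\mid x\le m,\ y\in N\}\cup\{\langle j,x,y\rangle\mid j\in U,\ x\in K\cup\{x_j\},\ y\in N\}.$$
The *admissible* languages are the $L_h$ with $\bar\beta$ true, and the $L_{h,m,\bar x}$ with $\bar\beta$ false, $m<\infty$ and $\bar x\in X(\bar\imath)$. It suffices to prove Claims 1 and 3.

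**Claim 1** *There are machines $\mathbf P_j$, independent of $k$, $\mathbf M$ and $C$, such that $\mathbf P_j^{A_j}$ $\mathbf{TxtEx}$-identifies all admissible languages when $j\le k$.*

PROOF. First $\mathbf P_j$ determines in the limit which of the two forms the language has. If $j\in U$, it has the second form exactly when some $\langle j,x,y\rangle$ with $x\in W_{i_j}^{A_j}$ appears. If $j\notin U$, it has the first form exactly when $\beta_j\prec A_j'$.

The rest needs no oracle. An index for $L_h$ is computable from $h$. For the second form, $m$ is found in the limit. So is each $x_n$ with $n\in U$: take the least $x$ not yet enumerated in $K$ for which some $\langle n,x,y\rangle$ has appeared. □

**Claim 2** *No partial $C'$-recursive function assigns to every safe $\bar\imath$ an index of a $C$-r.e. set $V(\bar\imath)$ with $X(\bar\imath)\subseteq V(\bar\imath)$ and $V(\bar\imath)\cap K^U=\emptyset$.*

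PROOF. We prove this for every subset of $U$ in place of $U$, by induction. For the empty set, both products consist of the empty tuple.

Suppose such sets $V(\bar\imath,i)$ exist for $U_0\cup\{j\}$, where $\bar\imath$ is indexed by $U_0$. Consider the sections
$$V(\bar\imath,i,\bar x)=\{x\mid(\bar x,x)\in V(\bar\imath,i)\}.$$
Given an $A_j$-safe $i$, the oracle $C'$ can search for a safe $\bar\imath$ and an $\bar x\in X(\bar\imath)$ whose section is disjoint from $K$. Such a section contains $W_i^{A_j}$. As $C$ does not cover $A_j$, the search fails for some $A_j$-safe $i$.

For this $i$, the $C$-r.e. sets $\{\bar x\mid V(\bar\imath,i,\bar x)\cap K\ne\emptyset\}$ contain $X(\bar\imath)$ and are disjoint from $K^{U_0}$. This contradicts the induction hypothesis. □

**Claim 3** *$\mathbf M^C$ fails to $\mathbf{TxtFex}^*_*$-identify some admissible language.*

PROOF. For finite $D$, call $(\sigma,D)$ *stable for* $h$ if $\sigma$ is in $L_h$ and $\mathbf M^C(\tau)\in D$ for all $\tau\supseteq\sigma$ in $L_h$. This is decidable from $C'$. For a stable pair, the $C$-r.e. set
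$$V(h,\sigma,D)=\{\bar x\mid\mathbf M^C(\tau)\notin D\text{ for some }\tau\supseteq\sigma\text{ in }L_{h,\infty,\bar x}\}$$
is disjoint from $K^U$.

Let $S$ be the set of $\bar\beta$ such that $X(\bar\imath)\not\subseteq V(h,\sigma,D)$ for some safe $\bar\imath$ and some pair stable for $h=(U,\bar\imath,\bar\beta)$. Then $S$ is $C'$-r.e., so Lemma 2 gives two cases.

*Case 1: $S$ contains a false $\bar\beta$.* Take witnesses, and let $\bar x\in X(\bar\imath)-V(h,\sigma,D)$. For all large $m$, the sequence $\sigma$ is in the admissible language $L_{h,m,\bar x}$, and all outputs on its extensions in that language belong to $D$. These languages differ pairwise in infinitely many places. So for some such $m$, the set $D$ contains no $*$-correct index.

*Case 2: $S$ omits a true $\bar\beta$.* Suppose $\mathbf M^C$ identifies $L_h$ for this $\bar\beta$ and every safe $\bar\imath$. By Lemma 1, $C'$ can then find a stable pair from $\bar\imath$. The resulting sets $V(h,\sigma,D)$ contradict Claim 2. □

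∎ (Theorem 1)

**Corollary 1** *Let $\mathbf I$ be $\mathbf{TxtEx}^a$ or $\mathbf{TxtFex}^a_b$. If $\mathbf O^A\mathbf I\cap\mathbf O^B\mathbf I\subseteq\mathbf O^C\mathbf I$, then $\mathbf O^A\mathbf I\subseteq\mathbf O^C\mathbf I$ or $\mathbf O^B\mathbf I\subseteq\mathbf O^C\mathbf I$. In particular, there is no minimal pair for $\mathbf I$.*

**Corollary 2** *For every upward closed subset $\mathcal U$ of the r.e. degrees there is a class $\mathcal L$ such that, for r.e. $A$, we have $\mathcal L\in\mathbf O^A\mathbf{TxtEx}$ if and only if $\deg(A)\in\mathcal U$.*

PROOF. If $\mathcal U$ contains every r.e. degree, take the empty class. If $\mathcal U$ is empty, take all r.e. languages [11, Corollary 1].

Otherwise, let $A$ and $C$ be r.e. with $\deg(A)\in\mathcal U$ and $\deg(C)\notin\mathcal U$, so that $A\not\le_TC$. The class $\{A\cup\{x\}\mid x\in N\}$, a familiar example when $A=K$ [15], belongs to $\mathbf O^A\mathbf{TxtEx}$. Suppose $\mathbf M^C$ identified it, with locking sequence $\sigma$ for $A$. Then $x\notin A$ would hold exactly when $\mathbf M^C$ changes its output on some extension of $\sigma$ in $A\cup\{x\}$, giving $A\le_TC$. So Theorem 1 applies. ∎

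Countability cannot be dropped from Theorem 1.

**Proposition 1** *If $\mathcal L\in\mathbf O^A\mathbf{TxtEx}$ for every $A$ that is not $\mathbf{TxtEx}$-trivial, then $\mathcal L\in\mathbf{TxtEx}$.*

PROOF. By [11, Theorem 1], trivial oracles are $\Sigma_2$, so there are countably many. By the Baire category theorem, there are $\mathbf M$ and $\alpha_0$ such that the oracles with which $\mathbf M$ identifies $\mathcal L$ are nonmeager above every $\alpha\succeq\alpha_0$.

Let $L\in\mathcal L$. Call $(\alpha,\sigma,e)$ *firm* if $\alpha\succeq\alpha_0$, $\sigma$ is in $L$, and $\mathbf M^X(\tau)=e$ for all $X\succ\alpha$ and all $\tau\supseteq\sigma$ in $L$. Some $X\succ\alpha$ is a successful oracle, so firmness implies $W_e=L$.

By Lemma 1, the successful oracles are covered by the countably many closed sets $\{X\mid\mathbf M^X(\tau)=e\text{ for all }\tau\supseteq\sigma\text{ in }L\}$ with $\sigma$ in $L$. One of these has interior above $\alpha_0$, so a firm triple exists. Firmness is uniformly $\Sigma_2$ in the text. Hence a machine without oracle can converge to a firm triple. ∎

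### 4.2 $\mathbf O^A\mathbf{TxtBc}^a$-identification with anomalies

Fix $k$, a machine $\mathbf M$ without oracle, nonrecursive sets $A_1,A_2,\ldots$, and a finite $a\ge1$. Now let $U=\{j\le k\mid A_j\text{ is low}\}$. For $j\in U$, fix a recursive approximation $A_{j,s}$ of $A_j$. Following Miller and Martin [14], define the $A_j$-recursive function
$$c_j(r)=\min\{s\ge r\mid A_{j,s}{\upharpoonright}r=A_j{\upharpoonright}r\}.$$

Tuples $\bar\beta,\bar\gamma$ are again indexed by the $j\le k$ outside $U$, and are true or false with respect to the jumps $A_j'$. Since these jumps are not recursive in $K$, Lemma 2 applies to $\Sigma_2$ sets of such tuples. A header lists $\mathbf M$, $U$, programs for the approximations, and a tuple $\bar\beta$.

The following recursive procedure waits for $\mathbf M$ to predict unseen data and then withholds those data, in the manner of Case and Smith [6].

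**The run $(\sigma,t,\bar\gamma)$.** The run starts at stage $t$ with $\rho=\sigma$, and proceeds in *rounds*. A round is named by the stage $r$ at which it starts. At each stage $i$ of round $r$, the run *lays* the *block* $\{\langle t,\bar\gamma,r,i,y\rangle\mid y<a\}$. It also continues a search for a sequence $\tau_r\supseteq\rho$ and a block $Y_r$ already laid in this round such that:

1. every number in $\tau_r$ comes from $\rho$ or from a block already laid in this round;
2. $\mathrm{content}(\tau_r)$ includes the first block of the round and is disjoint from $Y_r$;
3. $Y_r\subseteq W_{\mathbf M(\tau_r)}$.

If they are found, at stage $r^+$ say, the round ends. Then $\rho$ is replaced by an extension of $\tau_r$ whose content is $\mathrm{content}(\rho)$ together with all blocks of the round except $Y_r$. The next round starts at stage $r^++1$.

Let $L^1$ be the union of the contents of all values of $\rho$. Let $L^2(r)$ be the content of $\rho$ at the start of round $r$, together with all blocks of that round.

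For an ended round $r$ and $j\in U$, define the nonempty clopen set
$$\mathcal V_j(r)=\{X\mid X{\upharpoonright}r=A_{j,s}{\upharpoonright}r\text{ for some }s\in[r,r^+]\}.$$
Each neighborhood of $A_j$ contains $\mathcal V_j(r)$ for almost all $r$.

An ended round is *slow* if $A_j\in\mathcal V_j(r)$, that is, $c_j(r)\le r^+$, for some $j\in U$. Otherwise it is *quick*. It *looks slow* at a stage $s\ge r^+$ if $A_{j,s}\in\mathcal V_j(r)$ for some $j\in U$. A slow round looks slow at almost all stages, and a quick round at only finitely many.

**Lemma 5** *(a) If round $r$ runs forever, then $\mathbf M$ does not $\mathbf{TxtBc}^a$-identify $L^2(r)$. (b) If a run has infinitely many rounds, then infinitely many are quick.*

PROOF. (a) Otherwise, some $\tau\supseteq\rho$ in $L^2(r)$ that includes the first block yields an $a$-correct output. That conjecture contains almost all blocks of the round, so the search succeeds.

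(b) Fix $r_0$. Consider the tuples $(\alpha_j)_{j\in U}$ for which there is a round $r\ge r_0$ such that, for each $j\in U$, all members of $\mathcal V_j(r)$ extend $\alpha_j$. They form an r.e. set containing every tuple of initial segments of the $A_j$. Lemma 2, applied to the sets $A_j$ themselves, gives such a tuple with no $\alpha_j\prec A_j$. Its round is quick. ∎

**Theorem 2** *Let $1\le a<\infty$, and let $A_1,A_2,\ldots$ be nonrecursive. Then there is a class in $\bigcap_j\mathbf O^{A_j}\mathbf{TxtBc}^a-\mathbf{TxtBc}^a$.*

PROOF. We apply Lemma 3. The plan is to make $\mathbf M$ conjecture two withheld blocks at once, while the oracle machines conjecture at most one.

For each header, we carry out a recursive construction in *epochs*. The first starts at stage $0$ with $\sigma$ empty. An epoch starting at stage $t$ with sequence $\sigma$ executes the runs $(\sigma,t,\bar\gamma)$ for all $\bar\gamma$ in parallel. A run *succeeds* at stage $s$ if it has an ended round $r$ and a block $Z$, laid at a stage $i>r^+$, such that

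* $Z\subseteq\mathrm{content}(\rho)\cap W_{\mathbf M(\tau_r),s}$ for the current $\rho$, and
* $r$ did not look slow at any stage in $[i,s]$.

The epoch ends at the first stage $s$ at which a run with $\bar\gamma\le s$ succeeds. Choose the least such $(\bar\gamma,r,Z)$, and stop all runs. The next epoch starts at stage $s+1$. Its sequence is an extension of $\tau_r$ whose content is $\mathrm{content}(\sigma)$ together with all blocks laid by the chosen run except $Y_r$ and $Z$.

Let $L^0$ be the union of the contents of all values of $\sigma$. The *outcomes* of the construction are:

* $L^0$, if there are infinitely many epochs;
* $L^1$, for each run with infinitely many rounds;
* $L^2(r)$, for each round that runs forever.

**Claim 4** *$\mathbf M$ $\mathbf{TxtBc}^a$-identifies no outcome.*

PROOF. For $L^2(r)$ this is Lemma 5(a).

For $L^0$, the union of the sequences $\sigma$ is a text. Each chosen $\tau_r$ is an initial segment of it, and $W_{\mathbf M(\tau_r)}$ contains the $2a$ elements of $Y_r\cup Z$, which lie outside $L^0$.

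For $L^1$, the union of the sequences $\rho$ is a text, and the epoch never ends. If $r$ is quick, then $W_{\mathbf M(\tau_r)}$ includes only finitely many blocks of $L^1$, since otherwise the run would succeed at all large stages. By Lemma 5(b), infinitely many outputs on this text omit infinitely many elements. □

**Claim 5** *For $j\in U$, a machine with oracle $A_j$ $\mathbf{TxtBc}^a$-identifies all outcomes, uniformly in the header.*

PROOF. The machine takes a datum $\langle t,\bar\gamma,r,i,y\rangle$ with the largest $r$ seen so far. This names a run and a round. If that round has ended by stage $c_j(r)$, the machine conjectures $H^1=L^0\cup L^1$. Otherwise it conjectures $H^2=L^0\cup L^2(r)\cup G$. Here $G$ is the union of those blocks of $L^1$ such that $r$ looks slow at some stage of this epoch at or after the stage at which the block was laid. Indices for $H^1$ and $H^2$ are computable from the datum.

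Suppose the input is the outcome $L^0$. The named run is the chosen run of its epoch. Let $Y$ and $Z$ be its two withheld blocks. Both conjectures lie between $L^0$ and $L^0\cup Y\cup Z$. Only the $H^2$ of the chosen round meets $Y$, and by the definition of success it does not meet $Z$. So there are at most $a$ errors.

Suppose the input is an outcome $L^1$. Eventually the named run is the right one, and $H^1=L^1$. If the machine uses $H^2$, then $c_j(r)<r^+$. Hence $r$ is slow and $H^2=L^1\cup Y_r$.

Finally, on an outcome $L^2(r)$ the machine eventually always conjectures $H^2=L^2(r)$. □

For $j\notin U$, the machine approximates $A_j'$ and names a run and a round in the same way. It conjectures $L^0$ if $\beta_j$ appears to be an initial segment of $A_j'$. Failing that, it conjectures $L^1$ if $\gamma_j$ appears to be one, and $L^2(r)$ otherwise. Let $\mathbf P_j$ follow this rule or that of Claim 5, as the header dictates.

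It remains to find an outcome on which all machines with $j\notin U$ are right. The set of $\bar\beta$ whose construction has an endless epoch is $\Sigma_2$. If it omits a true $\bar\beta$, take the corresponding $L^0$. Otherwise it contains a false $\bar\beta$, by Lemma 2. In the endless epoch for this $\bar\beta$, the set of $\bar\gamma$ whose run has an endless round is again $\Sigma_2$. If it omits a true $\bar\gamma$, take $L^1$ for that run. If it contains a false $\bar\gamma$, take $L^2(r)$ for the endless round of that run. ∎ (Theorem 2)

**Corollary 3** *For $1\le a<\infty$ there is no minimal pair for $\mathbf{TxtBc}^a$.*

We do not know whether there is a minimal pair for $\mathbf{TxtBc}^*$. Combining Lemma 2 with the argument of [11, Theorem 3] gives the following.

**Proposition 2** *If $A_j'\not\le_TK'$ for all $j$, then there is a class in $\bigcap_j\mathbf O^{A_j}\mathbf{TxtEx}-\mathbf{TxtBc}^*$.*

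PROOF. Use the languages and machines of Claim 1 with $U=\emptyset$. Consider the $\bar\beta$ for which there is $\sigma$ in $L_h$ such that, for all $\tau\supseteq\sigma$ in $L_h$, the set $W_{\mathbf M(\tau)}$ contains elements $\langle0,x,y\rangle$ with arbitrarily large $x$. They form a $\Sigma_3$ set. If it omits a true tuple, then $\mathbf M$ fails on $L_h$ by Lemma 1. If it contains a false tuple, then $\mathbf M$ fails on $L_{h,m,\bar x}$ for large $m$, where $\bar x$ is empty. Apply Lemmas 2 and 3. ∎

### 4.3 $\mathbf O^A\mathbf{TxtBc}$-identification

Without anomalies, a withheld block that an oracle machine has conjectured must be given back. This can still be arranged when only one oracle is low.

**Theorem 3** *Let $A_1,A_2,\ldots$ be nonrecursive, with $A_j$ low for at most one $j$. Then there is a class in $\bigcap_j\mathbf O^{A_j}\mathbf{TxtBc}-\mathbf{TxtBc}$.*

PROOF. Use the setting of Section 4.2 with blocks of size one. For each header, execute a single run from stage $0$, with $\sigma$ empty and $\bar\gamma=\bar\beta$. If $U=\{j\}$, make one change. When round $r$ ends, also append to $\rho$ the block $Y_q$ of every earlier round $q$ with $\mathcal V_j(r)\subseteq\mathcal V_j(q)$. We say that these blocks are *returned*. Lemma 5 is unaffected. The outcome is $L^2(r)$ if round $r$ runs forever, and $L^1$ otherwise.

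Suppose there are infinitely many rounds and $U=\{j\}$. If $q$ is slow, then $\mathcal V_j(q)$ is a neighborhood of $A_j$, so $Y_q$ is returned. If $q$ is quick, then the complement of $\mathcal V_j(q)$ is a neighborhood of $A_j$. So there is a last round $r\ge q$ with $\mathcal V_j(r)\subseteq\mathcal V_j(q)$, and $Y_r$ is never returned. By Lemma 5(b), infinitely many blocks are never returned. This also holds when $U=\emptyset$.

Each such block makes $\mathbf M(\tau_r)$ incorrect for $L^1$. Together with Lemma 5(a), this shows that $\mathbf M$ always fails on the outcome.

Let $r$ be the largest round named in the data. For $j\in U$, let $\mathbf P_j$ conjecture $L^1$ if round $r$ has ended by stage $c_j(r)$, and $L^1\cup L^2(r)$ otherwise. If the round ends later than $c_j(r)$, it is slow, so this union is $L^1$. If it never ends, the union is $L^2(r)$. Thus $\mathbf P_j^{A_j}$ identifies the outcome.

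For $j\notin U$, let $\mathbf P_j$ conjecture $L^1$ if $\beta_j$ appears to be an initial segment of $A_j'$, and $L^2(r)$ otherwise. By Lemma 2, there is a true $\bar\beta$ with no endless round or a false $\bar\beta$ with one. All $\mathbf P_j^{A_j}$ with $j\le k$ identify its outcome, and Lemma 3 applies. ∎

**Corollary 4** *Only recursive sets are $\mathbf{TxtBc}$-trivial. Both members of a minimal pair for $\mathbf{TxtBc}$ are low.*

We now show that the restriction to one low set is necessary. The first ingredient is a known normal form [3, 7], whose proof we include to show that it relativizes.

**Lemma 6** *For every $\mathbf M$ there is a machine $\tilde{\mathbf M}$ with the following property. If $\mathbf M^A$ $\mathbf{TxtBc}$-identifies $L$, then there are a finite $D\subseteq L$ and an $n$ such that $W_{\tilde{\mathbf M}^A(\tau)}=L$ whenever $|\tau|\ge n$ and $D\subseteq\mathrm{content}(\tau)\subseteq L$.*

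PROOF. Let $\Lambda$ be the set of sequences in $\mathrm{content}(\tau)$ with code at most $|\tau|$. The conjecture $\tilde{\mathbf M}^A(\tau)$ enumerates $x$ if there is $\sigma\in\Lambda$ such that

1. $x\in W_{\mathbf M^A(\rho)}$ for all $\rho\in\Lambda$ extending $\sigma$, and
2. every $\sigma'\in\Lambda$ with smaller code than $\sigma$ has an extension $\rho\in\Lambda$ with $x\in W_{\mathbf M^A(\rho)}$.

Let $\sigma_0$ be a locking sequence for $L$. Choose $D$ and $n$ so large that $\Lambda$ contains $\sigma_0$ and, for each sequence in $L$ with smaller code, an extension on which $\mathbf M^A$ is correct. Then $\sigma_0$ contributes exactly $L$. Sequences with smaller code contribute only members of $L$ by condition 1. Those with larger code do so by condition 2. ∎

The second ingredient is a pair of approximations that are almost never harmful at the same time. Keeping one of two sides reliable is the idea behind the classical minimal pair method (see [17]). Here we implement it by finite extensions that inspect their own approximation.

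**Lemma 7** *Let $F_0,F_1,\ldots$ be sets of strings, uniformly recursive in $K$. There are nonrecursive $A,B\le_TK$ and a recursive sequence of pairs of strings $(\alpha_s,\beta_s)$ such that:*

1. *every initial segment of $A$ is extended by almost all $\alpha_s$, and every initial segment of $B$ by almost all $\beta_s$;*
2. *if $F_i$ contains no initial segment of $A$ and $F_j$ contains none of $B$, then only finitely many $s$ satisfy both $\alpha_s\in F_i$ and $\beta_s\in F_j$.*

PROOF. We give a program with oracle $K$ that outputs a chain of pairs $(\alpha,\beta)$, each extending the previous one and starting with the empty strings. The unions will be $A$ and $B$.

For any oracle program, let $(\alpha_s,\beta_s)$ be the last pair output within $s$ steps when $K$ is replaced by its stage $s$ approximation. We ignore outputs that break the chain, and use empty strings if there is no output. Once the program has output $(\alpha,\beta)$ with oracle $K$, we have $\alpha\preceq\alpha_s$ and $\beta\preceq\beta_s$ for almost all $s$. By the recursion theorem, our program may refer to its own sequence $(\alpha_s,\beta_s)$.

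Arrange the requirements $R_{i,j}$, "$A\ne\varphi_e$" and "$B\ne\varphi_e$" in one list. At step $n$, with current output $(\alpha,\beta)$, use $K$ to find $s_n$ such that $\alpha\preceq\alpha_s$ and $\beta\preceq\beta_s$ for all $s\ge s_n$. At even steps only $\alpha$ changes, and the following actions are available.

* "$A\ne\varphi_e$" can always act. It extends $\alpha$ by one bit, different from $\varphi_e(|\alpha|)$ if that is defined.
* $R_{i,j}$ can act if some $s<s_n$ has $\alpha_s\in F_i$, $\beta_s\in F_j$, and $\alpha_s$ compatible with $\alpha$. For the least such $s$, it replaces $\alpha$ by the longer of $\alpha$ and $\alpha_s$.

At odd steps only $\beta$ changes. Then "$B\ne\varphi_e$" can act, and $R_{i,j}$ can act with $\beta_s$ compatible with $\beta$ in place of the last condition. At each step, the first requirement that can act and has not acted before does so, and the new pair is output.

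All of this is recursive in $K$. Every diagonalization requirement eventually acts. So $A$ and $B$ are total and nonrecursive, and statement 1 holds.

Assume the hypothesis of statement 2. Then $R_{i,j}$ never acts. Choose a step $m$ from which on no earlier requirement in the list acts. Suppose $\alpha_s\in F_i$ and $\beta_s\in F_j$ for some $s\ge s_m$.

At the start of step $m$, both strings are compatible with the current pair. Since $\alpha_s\not\prec A$ and $\beta_s\not\prec B$, there is a first step $n\ge m$ after which both are incompatible with it. By symmetry, let $n$ be even. At the start of step $n$, the string $\alpha_s$ is still compatible with $\alpha$, while $\beta_s$ is already incompatible with $\beta$. The latter implies $s<s_n$. Thus $R_{i,j}$ acts at step $n$, a contradiction. ∎

**Theorem 4** *There is a minimal pair for $\mathbf{TxtBc}$.*

PROOF. Define
$$E(\mathbf M,\alpha,\tau)=\{x<|\alpha|\mid x\in W_{\mathbf M^\alpha(\tau)}\}$$
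if the code of $\tau$ is less than $|\alpha|$ and $\mathbf M^\alpha(\tau)$ halts within $|\alpha|$ steps with all queries below $|\alpha|$. Otherwise let this set be empty. These sets are uniformly r.e., and their canonical indices are computable from $K$.

For a machine $\mathbf M$, numbers $e,n$ and a finite set $D$, let $F(\mathbf M,e,D,n)$ be the set of $\alpha$ for which some $\tau$ satisfies
$$|\tau|\ge n,\qquad D\subseteq\mathrm{content}(\tau)\subseteq W_e,\qquad E(\mathbf M,\alpha,\tau)\not\subseteq W_e .$$
Only $\tau$ with code below $|\alpha|$ matter, so these sets are uniformly recursive in $K$. Apply Lemma 7 to them. By Corollary 4, neither $A$ nor $B$ is $\mathbf{TxtBc}$-trivial.

Let $\mathcal L$ be $\mathbf{TxtBc}$-identified by both $\mathbf M_1^A$ and $\mathbf M_2^B$, taken in the normal form of Lemma 6. Consider the machine without oracle that, on input $\tau$, outputs an index for
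$$H(\tau)=\bigcup_{s\ge|\tau|}\bigl(E(\mathbf M_1,\alpha_s,\tau)\cap E(\mathbf M_2,\beta_s,\tau)\bigr).$$

Let $L=W_e\in\mathcal L$, and choose $D$ and $n$ as in Lemma 6 for both machines. Then $F(\mathbf M_1,e,D,n)$ contains no initial segment of $A$, and $F(\mathbf M_2,e,D,n)$ contains none of $B$. So there is $s_0$ such that, for every $s\ge s_0$, either $\alpha_s$ lies outside the first set or $\beta_s$ lies outside the second.

Let $\tau$ be an initial segment of a text for $L$ with $|\tau|\ge\max(n,s_0)$ and $D\subseteq\mathrm{content}(\tau)$. In each term of $H(\tau)$, at least one of the two intersected sets is contained in $L$. Hence $H(\tau)\subseteq L$.

Conversely, $\mathbf M_1^A(\tau)$ and $\mathbf M_2^B(\tau)$ are both indices for $L$. By statement 1 of Lemma 7, each $x\in L$ belongs to both intersected sets for all large $s$. Thus $H(\tau)=L$, and $\mathcal L\in\mathbf{TxtBc}$. ∎

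**Corollary 5** *For $a\in N$, there is a minimal pair for $\mathbf{TxtBc}^a$ if and only if $a=0$.*

## References

[1] L. Adleman and M. Blum. Inductive inference and unsolvability. *Journal of Symbolic Logic*, 56:891–900, 1991.

[2] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[3] L. Carlucci, J. Case, S. Jain, and F. Stephan. Results on memory-limited U-shaped learning. *Information and Computation*, 205:1551–1573, 2007.

[4] J. Case. The power of vacillation in language learning. *SIAM Journal on Computing*, 28:1941–1969, 1999.

[5] J. Case and C. Lynes. Machine inductive inference and language identification. In *Proceedings of the 9th International Colloquium on Automata, Languages and Programming*, pages 107–115. Springer, 1982.

[6] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.

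[7] V. Doskoč and T. Kötzing. Cautious limit learning. In *Proceedings of the 31st International Conference on Algorithmic Learning Theory*, 2020.

[8] L. Fortnow, W. Gasarch, S. Jain, E. Kinber, M. Kummer, S. Kurtz, M. Pleszkoch, T. Slaman, R. Solovay, and F. Stephan. Extremes in the degrees of inferability. *Annals of Pure and Applied Logic*, 66:231–276, 1994.

[9] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[10] G. Igusa. Nonexistence of minimal pairs for generic computability. *Journal of Symbolic Logic*, 78:511–522, 2013. arXiv:1202.2560.

[11] S. Jain and A. Sharma. On the non-existence of maximal inference degrees for language identification. *Information Processing Letters*, 47:81–88, 1993.

[12] I. Sh. Kalimullin. Definability of the jump operator in the enumeration degrees. *Journal of Mathematical Logic*, 3:257–267, 2003.

[13] M. Kummer and F. Stephan. On the structure of degrees of inferability. *Journal of Computer and System Sciences*, 52:214–238, 1996.

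[14] W. Miller and D. A. Martin. The degrees of hyperimmune sets. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 14:159–166, 1968.

[15] D. Osherson, M. Stob, and S. Weinstein. *Systems that Learn*. MIT Press, 1986.

[16] T. Slaman and R. Solovay. When oracles do not help. In *Proceedings of the Fourth Annual Workshop on Computational Learning Theory*, 1991.

[17] R. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[18] F. Stephan and S. Terwijn. The complexity of universal text-learners. *Information and Computation*, 154:149–166, 1999.
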